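# The waiting time for Viterbi barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite Viterbi alignment of a finite-state hidden Markov model (HMM) is built from barriers, blocks of observations that force the alignment through a fixed state. Known constructions exhibit a special block, whose probability can be as small as a power of the least positive transition probability $p_{\min}$. We show that barriers are typical. Suppose that the emission densities have a common support and that, after some reweighting, each strictly exceeds all the others on a set of positive measure. Then, for every irreducible aperiodic transition matrix, $n$ consecutive observations fail to form a barrier with probability at most $2\exp\{-n/(C\log^2(1/p_{\min}))\}$, where $C$ depends only on the emissions. If the log-likelihood ratios are also integrable, then for every transition matrix a new observation changes the alignment more than $k$ steps back with probability at most $C/\sqrt k$. Neither order can be improved in general. Both bounds follow from an inequality of Kolmogorov–Rogozin type for the scores of disjoint optimal paths. Explicit constants are given for positive transition matrices and Gaussian emissions with a common covariance and affinely independent means.

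## I. Introduction

Consider a Markov chain $Y$ on $S=\{1,\dots,K\}$, $K\ge2$, with initial distribution $\pi$ and transition matrix $\mathbb P=(p_{ij})$. Given $Y$, the observations $X_1,X_2,\dots$ are independent, and $X_t$ has distribution $P_{Y_t}$. Each $P_l$ has a density $f_l$ with respect to a measure $\lambda$ on a space $\mathcal X$. The *Viterbi alignment* $v(x_{1:n})$ is a path $s\in S^n$ maximizing
$$\Lambda(s;x_{1:n})=\pi_{s_1}f_{s_1}(x_1)\prod_{t=2}^np_{s_{t-1}s_t}f_{s_t}(x_t).$$

A new observation may revise the alignment arbitrarily far back. Lember and Koloydenko [1] showed how the revisions come to an end. Under suitable conditions there are blocks of observations, called *barriers*, that fix the alignment up to a point inside the block. Barriers recur, so an infinite alignment can be assembled piece by piece.

To use this construction one needs to know how long it takes for a barrier to appear. That time bounds the delay and the buffer size of an on-line decoder. It also bounds the window needed to simulate the Viterbi process exactly, and the law of that process underlies adjusted Viterbi training [2].

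The construction in [1] gives only a weak bound. Put
$$\Gamma=\log(1/p_{\min}),\qquad p_{\min}=\min\{p_{ij}:p_{ij}>0\}.$$
For a chain that rarely changes state, the barrier of [1] requires a number of consecutive observations at least proportional to $\Gamma$ to fall in prescribed sets. With these sets fixed, the guaranteed waiting time is exponential in $\Gamma$. Yet small transition probabilities are the rule in segmentation problems.

We prove that, under two conditions on the emissions alone, the waiting time is $O(\Gamma^2)$ for every irreducible aperiodic $\mathbb P$. The reason is simple. Two optimal paths can stay apart only while their log-likelihoods differ by $O(\Gamma)$, and a random walk leaves an interval of that length within $O(\Gamma^2)$ steps. The difficulty is that both paths are chosen, from exponentially many candidates, after the data are seen. Their difference is therefore not a random walk, and optimization could conceivably keep it small. Our main technical result says that it is nevertheless as spread out as a random walk, up to a constant.

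### A. Related work and the present contribution

Infinite alignments were constructed in [3] for special models, in [4] for two states, and in [1] for general $K$. Lember and Sova [5] extended the construction to pairwise Markov models and obtained strong barriers. In max-plus algebra, the occurrence of a rank-one product is known as the memory loss property [6], [7]. These results show that a certain event has positive probability, but they do not determine the time scale on which it occurs.

The closest quantitative result is due to Šrámek, Brejová and Vinař [8]. For the symmetric two-state model fed with $N$ fair coin tosses, they reduce the problem to gambler's ruin and find a buffer of order $\Gamma^2\log N$. They ask whether the analysis extends to more states. Corollary 3.2 gives an upper bound of this order for any number of states, under our assumptions. Other known rates rely on special structure, such as that of convolutional codes [9] or log-concavity on a continuous state space [10], [11].

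The random walk heuristic above is the one-dimensional Imry–Ma argument [12]. Its rigorous versions for general, non-monotone systems [13], [14] control spatial averages, whereas we need optimal paths to meet. For that we extend the concentration inequalities of Kolmogorov, Rogozin and Kesten [15]–[17] from sums to maxima over paths. We also borrow from [1] the device of favoring a path by observations that are characteristic of its states.

### B. Organization of the paper

Section II defines geodesics and barriers. Section III-A states the results, and Section III-B gives examples that limit possible improvements. The proofs are in Section IV, and Section V concludes.

## II. Geodesics and barriers

### A. Geodesics

Given $x_{1:n}$, the *score* of a path $s_{0:n+1}$ is
$$H(s)=\sum_{t=1}^{n+1}\log p_{s_{t-1}s_t}+\sum_{t=1}^n\log f_{s_t}(x_t).$$
Let
$$F_{ij}=F_{ij}(x_{1:n})=\max\{H(s):s_0=i,\ s_{n+1}=j\}.$$
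If $F_{ij}$ is finite, the *geodesic* $\gamma_{ij}$ is the maximizer with the least value of $\sum_ts_tK^t$. This is the reverse lexicographic tie-breaking rule, and we use it for alignments too.

Both the score and the tie-breaking sum are additive in $t$. Hence every piece of a geodesic or of an alignment is a geodesic. Two geodesics that meet at two times agree in between, and two alignments that meet agree at all earlier times. Two paths are *disjoint* if they differ at every time.

### B. Barriers

**Definition 2.1.** A block $x_{1:n}$ is a *barrier* if there are $t\in\{1,\dots,n\}$ and $l\in S$ such that, for all $i,j$ with $F_{ij}$ finite, every path attaining $F_{ij}$ has $s_t=l$.

Such a block is a strong $l$-barrier of order $n-t$ in the terminology of [5]. A block that contains a barrier is itself a barrier. If a barrier occurs in the interior of the data, the alignment passes through its state $l$, and the part before that point never changes again.

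## III. The waiting time

### A. Assumptions and main results

We use two assumptions on the emissions.

**(A1)** All the densities $f_l$ are positive on $\mathcal X$.

**(A2)** There are $c_1,\dots,c_K>0$ such that, for every $l\in S$,
$$\lambda\Big(\Big\{x:\ c_lf_l(x)>\max_{i\ne l}c_if_i(x)\Big\}\Big)>0.\tag{1}$$

The main condition of [1] is (1) with the particular weights $c_l=\max_jp_{jl}$. Here any weights will do. On the other hand, (A1) is more restrictive than the cluster assumption of [1]. Example 3.8 shows that the cluster assumption would not suffice.

Under (A1), assumption (A2) holds unless there is a probability vector $c$ for which $\max_ic_if_i$ is attained at least twice almost everywhere. (For finite alphabets this is a known fact about tropical linear dependence [19].) Indeed, suppose there is no such vector. The open sets $U_l=\{c:\text{(1) holds for }l\}$ then cover the simplex, and $U_l\subset\{c_l>0\}$. By the Knaster–Kuratowski–Mazurkiewicz lemma they have a common point. In particular, (A2) holds for any two distinct densities, and for any number of distinct nondegenerate Gaussian densities. On a finite alphabet it requires at least $K$ letters.

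To track the signal strength for continuous emissions, we also consider the following condition, with $\Delta>0$.

**(D)** For $i\neq j$, the variable $\log(f_i(X)/f_j(X))$ has a Lebesgue density bounded by $1/\Delta$ under every $P_l$.

It holds for Gaussian emissions with a common covariance whose means are at pairwise Mahalanobis distance at least $\Delta$.

For $y\in S^{\mathbb N}$, let $\mathbf P_y$ be the law under which the $X_t$ are independent and $X_t\sim P_{y_t}$. All our upper bounds hold for every $y$. They therefore hold for the HMM, and also when the true hidden process is not the chain assumed by the decoder. Constants $C$ depend only on the emission distributions, and constants $C_K$ only on $K$. Their values may change from line to line.

**Theorem 3.1.** *Assume (A1) and (A2). For every irreducible aperiodic $\mathbb P$, every $y$ and every $n\geq1$,*
$$\mathbf P_y(X_{1:n}\text{ is not a barrier})\le2\exp\Big(-\frac n{C\Gamma^2}\Big).\tag{2}$$
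*If (A1) and (D) hold and $\mathbb P$ is positive, then $C\Gamma^2$ can be replaced by $C_K(1+\Gamma/\Delta)^2$.*

**Corollary 3.2.** *Assume (A1) and (A2), and let $\mathbb P$ be irreducible and aperiodic. The alignments converge $\mathbf P_y$-almost surely to an infinite alignment $V$, and for $t,k\ge1$,*
$$\mathbf P_y\big(v(X_{1:n})_{1:t}\ne V_{1:t}\text{ for some }n>t+k\big)\le2e^{-k/(C\Gamma^2)}.$$
*For $N\geq2$, the longest block of $X_{1:N}$ that is not a barrier has expected length at most $C\Gamma^2\log N$.*

The first part is (2) applied to $X_{t+1:t+k}$. The second follows by a union bound over the position of the block.

The next result makes no assumption on the transitions. The matrix may be periodic or reducible, and its entries may be arbitrarily small. Put
$$\rho(x)=\max_{i,j}\log\frac{f_i(x)}{f_j(x)}.$$

**Theorem 3.3.** *Assume (A1), (A2), and that $\rho$ is integrable under every $P_l$. For every $\pi$, $\mathbb P$, $y$ and $1\le k<n$,*
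$$\mathbf P_y\big(v(X_{1:n+1})_{1:n-k}\ne v(X_{1:n})_{1:n-k}\big)\le\frac C{\sqrt k}.$$

Both theorems rest on the following inequality.

**Theorem 3.4.** *Assume (A1) and (A2). For every $\mathbb P$, $y$, $n\ge1$, all states $i,j,i',j'$, and all $z\in\mathbb R$ and $h\ge0$,*
$$\mathbf P_y\big(\gamma_{ij},\gamma_{i'j'}\text{ exist and are disjoint},\ |F_{ij}-F_{i'j'}-z|\le h\big)\le\frac{C(1+h)}{\sqrt n}.\tag{3}$$
*Under (A1) and (D), the right-hand side can be replaced by $C_K(1+h/\Delta)/\sqrt n$. Both bounds remain true if the numbers $\log p_{ij}$ are replaced by arbitrary nonrandom, time-dependent weights $a_t(i,j)\in[-\infty,\infty)$.*

The constants in these theorems grow very fast with $K$. A different argument gives moderate constants for a class of Gaussian models. Let $P_l=N(\mu_l,I)$, to which any common covariance can be reduced, and let the means be affinely independent. For each $A\subset S$ there is then a vector $g_A$ such that $\langle g_A,\mu_i\rangle-\mathbf 1_A(i)$ does not depend on $i$. Take the shortest such vectors and put $\kappa=\max_A\|g_A\|$.

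**Theorem 3.5.** *For these emissions, every positive $\mathbb P$ and every $y$, with $T=\lceil4\kappa^2\Gamma^2\rceil$,*
$$\mathbf P_y(X_{1:n}\text{ is not a barrier})\le K(K+1)\,2^{-\lfloor n/(2T)\rfloor}.$$

For orthogonal means of length $\sigma$, the vectors $\sum_i\pm\mu_i/(2\sigma^2)$ show that $\kappa^2\le K/(4\sigma^2)$. The waiting time is then $O((1+K\Gamma^2/\sigma^2)\log K)$, with an absolute constant.

### B. Counterexamples

In the following examples the data are generated by the HMM itself, and $\pi$ is uniform.

**Example 3.6 (the square in (2) is needed).** Let $K=4$ and $\mathcal X=S$. Let $f_l(x)=1/3$ for $x=l$ and $f_l(x)=2/9$ otherwise, so that (A1) and (A2) hold. For $0<p\le1/12$, let
$$\mathbb P=\begin{pmatrix}1-3p&p&p&p\\p&1-3p&p&p\\p&p&\frac12-p&\frac12-p\\p&p&\frac12-p&\frac12-p\end{pmatrix},\qquad\Gamma=\log\frac1p.$$
Let $Z_t$ be the number of 1s minus the number of 2s in $X_{1:t}$, and let $M=\max_{t\le n}|Z_t|$.

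Take a path that ends in state 1, and cut it into maximal runs in the classes $\{1\}$, $\{2\}$ and $\{3,4\}$. Relative to the constant path 1, its likelihood is multiplied by

- at most $4p/3$ at each change of class;
- at most $(9/4)^M$ for each run in state 2;
- at most $3/2$ for each run in $\{3,4\}$, since each emission contributes at most $3/2$ and each internal transition at most $2/3$.

If $M\le\Gamma/2$, then $2p(9/4)^M\le2\sqrt p<1$. So the constant path is the only best path into state 1, and likewise for state 2. These paths never meet, and $X_{1:n}$ is not a barrier.

Let $n\le\Gamma^2/4$. The chain stays in $\{3,4\}$ up to time $n$ with probability at least $\frac12(1-2pn)\ge\frac12(1-2e^{-2})$. Given this, $Z$ is a symmetric random walk with step variance $4/9$. By Kolmogorov's inequality, $M\le\Gamma/2$ with conditional probability at least $5/9$. Hence
$$\mathbf P(X_{1:n}\text{ is not a barrier})\ge1/5\qquad\text{for all }n\le\Gamma^2/4.$$

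**Example 3.7 (the rate in Theorem 3.3 is attained).** Put $p=0$ in Example 3.6. For $n\ge3$, every path in $\{3,4\}$ is less likely than the constant path 1. The alignment is therefore constantly 1 if $Z_n\ge0$, and constantly 2 otherwise. With probability $1/2$ the chain lives in $\{3,4\}$. In that case the event $\{Z_n=0,\,Z_{n+1}=-1\}$ has probability of order $n^{-1/2}$, and on this event $X_{n+1}$ changes the entire alignment.

**Example 3.8 (the cluster assumption cannot replace (A1)).** Keep the matrix of Example 3.6 and take
$$f_1=(\tfrac1{10},0,\tfrac9{20},\tfrac9{20}),\quad f_2=(0,\tfrac1{10},\tfrac9{20},\tfrac9{20}),\quad f_3=(0,0,\tfrac35,\tfrac25),\quad f_4=(0,0,\tfrac25,\tfrac35).$$
Then (A2) holds with equal weights, and $S$ is a cluster in the sense of [1]. While $Y$ stays in $\{3,4\}$, the comparison of Example 3.6 applies with $M=0$. So for $n\le1/(4p)$, the block $X_{1:n}$ is not a barrier with probability at least $1/4$. The waiting time is at least exponential in $\Gamma$.

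## IV. Proofs of the main results

### A. Proof of Theorem 3.4

The proof has nine parts. Parts 1–6 show how anti-concentration accumulates over independent blocks, by induction on the number of states available between the blocks. Parts 7 and 8 construct suitable blocks from (A1) and (A2). Part 9 combines the two.

#### 1) Trellises and the quantity $Q$

A *trellis* on an integer interval $[a,b]$ consists of sets $S_t\subset S$ and edge weights $e_t:S_{t-1}\times S_t\to[-\infty,\infty)$. The score $H(s)$ of a path is the sum of its edge weights. The trellis is *generic* if, on every subinterval, distinct paths with the same endpoints and finite scores have different scores. In a generic trellis, a best path of finite score between two endpoints is unique, and we again call it a geodesic.

Let $u$ and $w$ be functions on $S_a$ and $S_b$ with values in $[-\infty,\infty)$. Put
$$F(u,w)=\max_s\{u(s_a)+H(s)+w(s_b)\}.$$
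If this is finite, the maximizers are called *$(u,w)$-optimal*.

Fix $\eta>0$. For a random trellis $\mathcal T$, let $E=E(u,w,u',w')$ be the event that some $(u,w)$-optimal path is disjoint from some $(u',w')$-optimal path and $|F(u,w)-F(u',w')|\le\eta$. Define
$$Q(\mathcal T)=\sup_{u,w,u',w'}\mathbf P(E),$$
where the supremum is over nonrandom functions. Functions that are finite at a single state give events of the form (3) with $h=\eta$.

Let $\mathcal T'$ be the restriction of $\mathcal T$ to a subinterval. Optimizing the parts of the paths outside $\mathcal T'$ shows that $E$ implies an event of the same kind for $\mathcal T'$, whose four functions depend only on the outside weights. Suppose $\mathcal T'$ is independent of those weights. Then, for every event $G$ determined by them,
$$\mathbf P(E\cap G)\le\mathbf P(G)\,Q(\mathcal T'),\qquad\text{and in particular}\quad Q(\mathcal T)\le Q(\mathcal T').\tag{4}$$

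#### 2) The inequality for blocks

Put $q_0=1/(6K!)$.

**Proposition 4.1.** *Let an almost surely generic trellis $\mathcal T$ be the concatenation of independent trellises $B_1,\dots,B_n$, called blocks. Suppose $Q(B_k)\le q_k$, where $0<q_k\le q_0$. Then*
$$Q(\mathcal T)\le C_K\Big(\sum_kq_k^{-2}\Big)^{-1/2},$$
*and $C_K$ does not depend on $\eta$.*

Call $q_k^{-2}$ the *mass* of $B_k$. For an interval $I$ of block indices, write $\mathcal T_I$ for the corresponding trellis and $W_I$ for its total mass. We use three tools.

The first is a special case of the Miroshnikov–Rogozin inequality [17]; see also [18]. If $D_k$ are independent real random variables and $\sup_z\mathbf P(|D_k-z|\le\eta)\le a_k\le1/2$, then
$$\sup_z\mathbf P\Big(\Big|\sum_kD_k-z\Big|\le\eta\Big)\le A_0\Big(\sum_ka_k^{-2}\Big)^{-1/2},\tag{5}$$
where $A_0$ is an absolute constant.

For the second, let $W_k>0$ have sum $W$ and largest term $W_*=W_{k_*}$. If $\zeta_k$ are independent indicators with means at least $1/2$, then
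$$\mathbf P\Big(\sum_{k\ne k_*}\zeta_kW_k<W/4\Big)\le16W_*/W.\tag{6}$$
This is trivial if $W_*\ge W/16$. Otherwise the sum has mean at least $3W/8$ and variance at most $W_*W/4$, and Chebyshev's inequality applies.

The third is a splitting rule. Let $L\ge1$ be an integer. If some block of $I$ has mass at least $W_I/(2L)$, then (4) gives
$$Q(\mathcal T_I)\le(2L/W_I)^{1/2}.\tag{7}$$
If none does, a greedy choice splits $I$ into $L$ consecutive intervals, each of mass at least $W_I/(2L)$.

The end times of the blocks, including the two ends of $\mathcal T$, are called *junctions*. We prove the proposition by induction on $r\leq K$, for trellises with at most $r$ states at each junction. Inside a block there may be up to $K$ states. For $r=1$ there are no disjoint paths, so $Q(\mathcal T)=0$. In Parts 3–6 we let $r\ge2$ and assume the result for $r-1$.

At the cost of a larger constant, the induction hypothesis also covers trellises in which only the interior junctions have at most $r-1$ states. Indeed, a third of the mass is carried by the first block, by the last block, or by the blocks in between, and (4) applies in each case.

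#### 3) Strands

Suppose every junction of $\mathcal T_J$ has exactly $r$ states. Let $M_k(i,j)$ be the best score across $B_k$ from $i$ to $j$. Let $\sigma_k$ be a bijection between the two ends of $B_k$ that maximizes $\sum_iM_k(i,\sigma_k(i))$, chosen by a fixed rule. It depends on $B_k$ alone.

The *strand* from a state $i$ crosses each block along the geodesic from its current state to the image of that state under $\sigma_k$. It exists if all these geodesics exist, and its score is then denoted by $Z(i)$. We claim that, for $i\ne i'$ and $z\in\mathbb R$,
$$\mathbf P\big(\text{the strands from }i,i'\text{ exist and are disjoint},\ |Z(i)-Z(i')-z|\le\eta\big)\le C_KW_J^{-1/2}.\tag{8}$$

Let $\zeta_k=1$ if the value taken by $\sigma_k$ is one of probability at least $1/(2K!)$, and let $\zeta_k=0$ otherwise. These indicators are independent, with means at least $1/2$.

Condition on all the $\sigma_k$. The blocks remain independent, and the states of both strands at the junctions are now fixed. Let $D_k$ be the difference of the two scores within $B_k$, provided both geodesics there exist and are disjoint. Otherwise let $D_k$ be an independent variable, uniform on an interval of length $2\eta/q_k$. If $\zeta_k=1$, then $D_k$ falls in any interval of length $2\eta$ with conditional probability at most
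$$2K!\,q_k+q_k\le3K!\,q_k\le1/2.$$
On the event in (8) we have $Z(i)-Z(i')=\sum_kD_k$. By (5), that event has conditional probability at most $6A_0K!\,W_J^{-1/2}$ whenever $\sum_k\zeta_kq_k^{-2}\ge W_J/4$.

Now let $B_{k_*}$ be a block of largest mass $W_*$ in $J$. The remaining case is contained in the event
$$G=\Big\{\sum_{k\ne k_*}\zeta_kq_k^{-2}<W_J/4\Big\}.$$
Condition instead on all blocks except $B_{k_*}$. Summing over the two states at which the strands leave $B_{k_*}$, we see that the event in (8) has conditional probability at most $K^2W_*^{-1/2}$. By (6), the contribution of $G$ is at most $16K^2W_*^{1/2}/W_J\le16K^2W_J^{-1/2}$. This proves (8).

#### 4) Wide intervals

Call $I$ *wide* if, at every junction of $\mathcal T_I$, there are $r$ different states lying on geodesics across $\mathcal T_I$. Otherwise call $I$ *narrow*. This property depends only on $\mathcal T_I$, and every subinterval of a wide interval is wide.

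We claim that if $I$ is wide, then in all but fewer than $L=L(K)$ of its blocks, every geodesic across $\mathcal T_I$ moves according to $\sigma_k$.

There are at most $r^2$ geodesics across $\mathcal T_I$. By genericity, the times at which two of them agree form an interval. Call a block *mixed* if some two of these geodesics agree at one of its times and differ at another. Each pair makes at most two blocks mixed, so at most $r^4$ blocks are mixed.

Consider a maximal run of blocks that are not mixed. On this run, any two of the geodesics either coincide or are disjoint. Since $I$ is wide, they form exactly $r$ disjoint paths, which we call *lanes*. Each lane is a geodesic across the run. Label the states at each junction of the run by their lanes.

If $\sigma_k$ is not the identity in this labeling, it has a cycle $\tau$, of some length $\ell\ge2$, such that
$$\sum_{i\in\tau}M_k(i,\tau(i))\ge\sum_{i\in\tau}M_k(i,i).\tag{9}$$
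Suppose the same $\tau$ satisfies (9) in $\ell$ blocks of the run. For each $i\in\tau$, form the path that starts on lane $i$, moves according to $\tau$ in those $\ell$ blocks, and follows its current lane elsewhere. This path ends on lane $i$ and differs from that lane.

At every junction these $\ell$ paths occupy all the lanes of $\tau$. By (9), their total score is at least the total score of those lanes. So one of them scores at least as much as the geodesic with the same endpoints, which contradicts genericity.

Thus $\sigma_k$ differs from the identity in at most $r\cdot r!$ blocks of each run. There are at most $r^4+1$ runs, and the claim follows.

We deduce that, for every event $E$ of $\mathcal T_I$ as in Part 1,
$$\mathbf P(E,\ I\text{ is wide})\le C_1W_I^{-1/2},\tag{10}$$
where $C_1$ depends only on $K$. We may assume that all junctions have $r$ states. By (7), we may also assume that $I$ splits into $L$ intervals of mass at least $W_I/(2L)$.

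On the event in (10), one of these intervals, say $J$, has no exceptional block. The two optimal paths therefore follow disjoint strands across $J$. Fix the weights outside $J$ and the four states at which the paths enter and leave $J$. The condition $|F(u,w)-F(u',w')|\le\eta$ then confines the difference of the strand scores to a fixed interval of length $2\eta$. Summing (8) over the at most $LK^4$ choices gives (10).

#### 5) Intervals that are likely to be wide

Put $\beta=\max(3,14C_1)$. We show by induction on the number of blocks in $I$ that
$$\mathbf P(I\text{ is wide})\ge1/2\quad\Longrightarrow\quad Q(\mathcal T_I)\le\beta W_I^{-1/2}.\tag{11}$$

By (7) with $L=4$, we may assume that $I$ splits into $J_1,\dots,J_4$, each of mass at least $W_I/8$. These intervals are independent, and each is wide with probability at least $1/2$.

Either one of $J_2,J_3,J_4$ is wide, or all three are narrow. In the first case, we condition on the weights outside the interval in question and use (10). The second case has probability at most $1/8$ and is independent of $\mathcal T_{J_1}$, so we use (4) and the induction hypothesis for $J_1$. Altogether,
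$$\mathbf P(E)\le(3C_1+\beta/8)(8/W_I)^{1/2}\le\beta W_I^{-1/2}.$$

#### 6) Reduction from $r$ to $r-1$

Partition the blocks, from left to right, into *segments* $I_1,I_2,\dots$. End each segment as soon as its probability of being narrow exceeds $1/2$. Only the last segment may fail to reach this threshold.

Half the mass of a segment is carried either by its last block or by the rest. The rest, if nonempty, satisfies the hypothesis of (11). Hence, with $C_2=\sqrt2\,\beta$, (4) gives
$$Q(\mathcal T_{I_j})\le\min\big(q_0,\ C_2W_{I_j}^{-1/2}\big).\tag{12}$$

Either the odd or the even segments carry a total mass $W'$ of at least half the mass of $\mathcal T$. Call these segments *free*, and condition on all the others.

Each narrow conditioned segment has a junction at which at most $r-1$ states lie on geodesics across that segment. Choose one such junction, call it a *cut*, and delete the other states there. Optimal paths across $\mathcal T$ use no deleted state, so $E$ is unchanged. If no state remains at a cut, $E$ is impossible.

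The cuts divide $\mathcal T$ into conditionally independent pieces. Every piece contains a free segment, except possibly the first and the last. By (4), we may discard those that contain none. Also by (4), each remaining piece satisfies the bound (12) of the first free segment in it. Regard the pieces as new blocks. Their interior junctions have at most $r-1$ states, so the induction hypothesis applies.

For a free segment $I_j$, put $\zeta_j=1$ if $j=1$ or $I_{j-1}$ is narrow, and $\zeta_j=0$ otherwise. These indicators are determined by the conditioned segments. They are independent, with means at least $1/2$. If $\zeta_j=1$, then $I_j$ is the first free segment of its piece. Consequently, on the event $\{\sum_j\zeta_jW_{I_j}\ge W'/4\}$, the conditional probability of $E$ is at most $C_K(W')^{-1/2}$.

Let $W_*$ be the largest mass of a free segment. By (6), the complementary event has probability at most $16W_*/W'$. By (4) and (12), its contribution to $\mathbf P(E)$ is at most
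$$(16W_*/W')\,C_2W_*^{-1/2}\le16C_2(W')^{-1/2}.$$
This completes the induction and proves Proposition 4.1.

#### 7) The sets $\mathcal X_l$ and forcing

By (A1) and (A2), there are $\epsilon,R,\alpha>0$ and disjoint sets $\mathcal X_1,\dots,\mathcal X_K$ such that $P_k(\mathcal X_l)\ge\alpha$ for all $k,l$, and
$$\epsilon\le\log\frac{c_lf_l(x)}{c_if_i(x)}\le R\qquad(x\in\mathcal X_l,\ i\ne l).\tag{13}$$

Consider a trellis on $[0,m]$ with weights $e_t(i,j)=a_t(i,j)+\log f_j(x_t)$, where the $a_t$ are arbitrary. Fix *candidates* $x_t^l\in\mathcal X_l$. A word $\omega\in S^m$ selects the observations $x_t=x_t^{\omega_t}$.

Subtracting the same number from all path scores does not affect the events $E$. By (13), we may therefore write
$$H_\omega(s)=H_0(s)-\sum_{t=1}^m\phi_t(\omega_t,s_t).$$
Here $H_0$ does not depend on $\omega$, and the penalties satisfy $\phi_t(l,l)=0$ and $\epsilon\le\phi_t(l,i)\le R$ for $i\ne l$.

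Write $F_{ij}(\omega)$ for the best score from $i$ to $j$. Whether it is finite does not depend on $\omega$. For a quadruple $\mathbf e=(i,j,i',j')$ with both scores finite, put $D_{\mathbf e}(\omega)=F_{ij}(\omega)-F_{i'j'}(\omega)$. We say that $\omega$ *breaks* $(\mathbf e,z)$ *with margin* $h$ if at least one of the following statements fails:

- $|D_{\mathbf e}(\omega)-z|\le h$;
- there are disjoint paths from $i$ to $j$ and from $i'$ to $j'$, each scoring within $h$ of the respective maximum.

**Lemma 4.2.** *Let $J\subset\{1,\dots,m\}$ and $\epsilon|J|>3h$. For any $(\mathbf e,z)$, any word can be altered on $J$ so that it breaks $(\mathbf e,z)$ with margin $h$.*

*Proof.* Remove the penalties at the times in $J$, and let $F^*_{ij}$ and $F^*_{i'j'}$ be the resulting best scores. By symmetry we may assume $F^*_{ij}-F^*_{i'j'}\ge z$. Let $s^*$ attain $F^*_{ij}$, and set $\omega_t=s^*_t$ for $t\in J$. Then $F_{ij}(\omega)=F^*_{ij}$.

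Suppose that $s$ and $s'$ are disjoint paths as in the second statement. The path $s$ differs from $s^*$ at no more than $h/\epsilon$ times in $J$. So $s'$ differs from $s^*$ at no fewer than $|J|-h/\epsilon$ times in $J$. Therefore
$$F_{i'j'}(\omega)\le H_\omega(s')+h\le F^*_{i'j'}-\epsilon|J|+2h.$$
It follows that $D_{\mathbf e}(\omega)-z\ge\epsilon|J|-2h>h$. ∎

#### 8) A block with $Q\le q_0$

Take $\eta=1$. Altering $k$ letters changes each path score by at most $Rk$. So if a word breaks $(\mathbf e,z)$ with margin $h\geq 2Rk$, the altered word breaks it with margin $h-2Rk$.

This allows us to break many pairs at once. Put $N=K^4/q_0$ and $b=NK^4$. For $\nu=b,b-1,\dots,1$, define
$$h_\nu=2+2R\sum_{\mu>\nu}k_\mu,\qquad k_\nu=\lfloor3h_\nu/\epsilon\rfloor+1.$$
Let $m=k_1$, which depends only on $K$, $\epsilon$ and $R$. Given at most $b$ pairs $(\mathbf e,z)$, apply Lemma 4.2 to them in turn, using $k_\nu$ letters and margin $h_\nu$ for the $\nu$th pair. The final word breaks every pair with margin 2.

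We can therefore choose words $\omega^1,\dots,\omega^N$ successively so that $\omega^\nu$ breaks $(\mathbf e,D_{\mathbf e}(\omega^\mu))$ with margin 2 for all $\mathbf e$ and all $\mu<\nu$.

Fix $u,w,u',w'$. Suppose that $E$ holds for both $\omega^\mu$ and $\omega^\nu$, where $\mu<\nu$, with the same quadruple $\mathbf e$ of endpoints. Then $|D_{\mathbf e}(\omega^\nu)-D_{\mathbf e}(\omega^\mu)|\le2$, and $\omega^\nu$ has disjoint best paths for $\mathbf e$. This contradicts the choice of $\omega^\nu$. Thus $E$ holds for at most $K^4$ of the $N$ words. If the word is drawn uniformly from this list, the resulting random trellis has
$$Q\le K^4/N=q_0.\tag{14}$$

#### 9) Completion of the proof

Consider the trellis on $[0,n+1]$ with weights
$$e_t(i,j)=a_t(i,j)-\theta jK^t+\log f_j(X_t),$$
where the last term is omitted for $t=n+1$. The score difference of two distinct paths with the same endpoints has a nonzero, nonrandom coefficient of $\theta$. A distribution has at most countably many atoms, so the trellis is almost surely generic for all but countably many $\theta$. Fix such a $\theta>0$.

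Let $\mathcal X_0$ be the complement of $\mathcal X_1\cup\dots\cup\mathcal X_K$. We generate $X_t$ as follows. Independently, draw candidates $X_t^l\sim P_{y_t}(\cdot\mid\mathcal X_l)$ for $0\le l\le K$, and a label $\omega_t$ that equals $l$ with probability $P_{y_t}(\mathcal X_l)$. Then put $X_t=X_t^{\omega_t}$. If $\mathcal X_0$ is null, it is omitted.

Condition on all the candidates, and mark off $\lfloor n/m\rfloor$ consecutive stretches of $m$ observations. In each stretch, every word of $S^m$ has probability at least $\alpha^m$. Its label word can therefore be generated by tossing a coin with success probability $\alpha^m$. On success the word is drawn uniformly from the list of Part 8, and on failure it is drawn from a residual distribution.

Condition also on the coins and on all labels outside the successful stretches. If there are $U\ge1$ successes, the trellis is a concatenation of $U$ independent blocks. Each has $Q\le q_0$, by (4) and (14). Proposition 4.1 bounds the conditional probability of $E$ by $C_K(1+U)^{-1/2}$, and this bound is trivial for $U=0$.

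The variable $U$ is binomial, so $\mathbf E(1+U)^{-1}\le m/(n\alpha^m)$. By Jensen's inequality, the whole trellis has $Q\le C/\sqrt n$ for $\eta=1$.

Under (D), Parts 7 and 8 are not needed. For the single edge $t\le n$, the event $E$ requires $\log(f_j(X_t)/f_{j'}(X_t))$ to lie in a nonrandom interval of length $2\eta$, for some $j\neq j'$. So this edge has $Q\le2K^2\eta/\Delta$. With $\eta=q_0\Delta/(2K^2)$, Proposition 4.1 and (4) give $Q\le C_K/\sqrt n$.

None of these bounds depends on $\theta$. As $\theta\downarrow0$, the best scores converge to $F_{ij}$, and the geodesics eventually equal $\gamma_{ij}$. By Fatou's lemma, the same bounds hold for the event in (3) with $h=\eta/2$. Finally, cover $[z-h,z+h]$ by at most $1+2h/\eta$ intervals of length $\eta$. ∎

### B. Proof of Theorem 3.1

#### 1) Pairwise meeting

Call a block of observations *merging* if any two of its geodesics $\gamma_{ij}$ have a common point.

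Put $d=K^2$. By Wielandt's bound, $\mathbb P^k$ is positive for all $k\ge d$. Let $n_0\ge2d$ and consider $X_{1:n_0}$. Replacing the first $d$ and the last $d$ transitions of $\gamma_{ij}$ gives a path of finite score from $i'$ to $j'$. Hence, for all states,
$$F_{ij}-F_{i'j'}\le2d\Gamma+\sum_{t\le d}\rho(X_t)+\sum_{t>n_0-d}\rho(X_t).$$

By (A1), there is a constant $R_0$, depending only on the emissions, such that the two sums total at most $R_0$ with probability at least $3/4$. Theorem 3.4 gives
$$\mathbf P_y(X_{1:n_0}\text{ is not merging})\le\frac14+\frac{CK^4(1+2d\Gamma+R_0)}{\sqrt{n_0}}.$$
Some row of $\mathbb P$ has two positive entries, so $\Gamma\ge\log2$. The right-hand side is therefore at most $1/2$ for some $n_0\le C\Gamma^2$.

#### 2) From merging blocks to a barrier

Put $m=n_0+1$. With probability at least $1/16$, the four blocks of observations strictly between the times $0,m,2m,3m,4m$ are all merging. Assume that they are.

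Any two geodesics from time $0$ to time $2m$ meet both in $[0,m]$ and in $[m,2m]$. Thus all of them pass through one state at time $m$. Likewise, all geodesics from time $2m$ to time $4m$ pass through one state at time $3m$. Consequently, the best score from $i$ at time $0$ to $j$ at time $4m$, through state $k$ at time $2m$, has the form
$$\psi_i+\chi_k+\log f_k(X_{2m})+\psi'_j,\tag{15}$$
where $\psi,\chi,\psi'$ are finite and do not depend on $X_{2m}$.

Let $l$ maximize $\chi_k-\log c_k$. With conditional probability at least $\alpha$, we have $X_{2m}\in\mathcal X_l$. By (13), $l$ is then the only maximizer of (15), for all $i$ and $j$. So $X_{1:4m-1}$ is a barrier with probability at least $\alpha/16$.

This holds for every $y$, and disjoint blocks are independent under $\mathbf P_y$. Hence the probability in (2) is at most $(1-\alpha/16)^{\lfloor n/(4m)\rfloor}$, which proves (2).

If $\mathbb P$ is positive, changing only the endpoints of a path gives $|F_{ij}-F_{i'j'}|\le2\Gamma$. Under (D), we may then take $n_0\le C_K(1+\Gamma/\Delta)^2$. Moreover, (15) almost surely has a unique maximizer, so $\alpha$ can be replaced by 1. This proves the second assertion. ∎

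### C. Proof of Theorem 3.3

We may assume $k\ge2$. Write $v=v(X_{1:n})$ and $v'=v(X_{1:n+1})_{1:n}$. If $v$ and $v'$ differ somewhere in $[1,n-k]$, then their restrictions to $[n-k,n]$ are disjoint geodesics, by Section II-A.

The path $v$ can be extended by a transition of probability at least $1/K$. Comparing this extension with $v(X_{1:n+1})$ gives
$$0\le\log\Lambda(v;X_{1:n})-\log\Lambda(v';X_{1:n})\le h:=\log K+\rho(X_{n+1}).$$

Condition on all observations except $X_{n-k+1:n-1}$. Suppose that $v$ and $v'$ are in states $i,i'$ at time $n-k$ and in states $j,j'$ at time $n$. The difference above is then $F_{ij}-F_{i'j'}$, computed from $X_{n-k+1:n-1}$, plus a quantity determined by the four states and the conditioning. Summing (3) over the four states bounds the required probability by $CK^4(1+\mathbf E_yh)/\sqrt{k-1}$. ∎

### D. Proof of Theorem 3.5

#### 1) Two competing families of paths

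Fix $d_1\in\mathbb R^S$ and $A_1\subset S$. Define
$$d_{t+1}(j)=\max_i\{d_t(i)+\log f_i(X_t)+\log p_{ij}\}.$$
Let $A_{t+1}$ be the set of $j$ whose maximizer, which is almost surely unique, lies in $A_t$. We claim that
$$\mathbf P_y(A_{T+1}\notin\{\emptyset,S\})\le\kappa\Gamma/\sqrt T\le1/2.\tag{16}$$

Fix $\xi>2\Gamma/T$. Run a second recursion $(\tilde d_t,\tilde A_t)$ from the same initial data, with the observations $\tilde X_t=X_t+\xi g_{\tilde A_t}$. The shift adds $\xi\mathbf 1\{i\in\tilde A_t\}$ to $\log f_i(X_t)$, plus a term that does not depend on $i$. We drop that term from $\tilde d$. Then, by induction on $t$:

(a) if $j\notin\tilde A_t$, then $\tilde d_t(j)\le d_t(j)$;

(b) if $j\in A_t$, then $j\in\tilde A_t$ and $\tilde d_t(j)\ge d_t(j)+\xi(t-1)$.

For (a), use the maximizer of the second recursion. For the inequality in (b), use the maximizer of the first. Membership in $\tilde A_t$ then follows from (a).

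The entries of $d_{T+1}$ differ from each other by at most $\Gamma$, and so do those of $\tilde d_{T+1}$. If $i\in A_{T+1}$ and $j\notin\tilde A_{T+1}$, then (a) and (b) would give $\xi T\le2\Gamma$. Hence $A_{T+1}\ne\emptyset$ implies $\tilde A_{T+1}=S$.

The set $\tilde A_t$ is a function of $\tilde X_{1:t-1}$. So the relative entropy of the law of $\tilde X_{1:T}$ with respect to that of $X_{1:T}$ is at most $T\xi^2\kappa^2/2$. By Pinsker's inequality,
$$\mathbf P_y(A_{T+1}\ne\emptyset)\le\mathbf P_y(\tilde A_{T+1}=S)\le\mathbf P_y(A_{T+1}=S)+\xi\kappa\sqrt T/2.$$
Letting $\xi\downarrow2\Gamma/T$ proves (16).

The sets $\emptyset$ and $S$ are absorbing, and (16) holds for all initial data. Therefore
$$\mathbf P_y(A_{k+1}\notin\{\emptyset,S\})\le2^{-\lfloor k/T\rfloor}.\tag{17}$$
The only property of $\mathbb P$ that we used is $-\Gamma\le\log p_{ij}\le0$. So (17) also holds with time reversed.

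#### 2) A common point for all geodesics

Put $t=\lceil n/2\rceil$. Fix $i$ and $l$, and condition on $X_{1:t-1}$. Start the recursion at time $t$, with the best scores from $i$ and with the set $\{l\}$. The final set is $\{j:\gamma_{ij}(t)=l\}$. By (17), outside an event of probability $K^22^{-\lfloor n/(2T)\rfloor}$, we have $\gamma_{ij}(t)=\gamma_{i1}(t)$ for all $i,j$.

The reversed recursion shows that, outside an event of probability $K2^{-\lfloor n/(2T)\rfloor}$, we have $\gamma_{i1}(t)=\gamma_{11}(t)$ for all $i$. Best paths are almost surely unique, so outside these two events $X_{1:n}$ is almost surely a barrier. ∎

## V. Conclusion

Under (A1) and (A2), barriers need not be sought among rare motifs. For every irreducible aperiodic chain and every hidden path, an ordinary block whose length is a large multiple of $\log^2(1/p_{\min})$ is a barrier with high probability. When transitions are rare, this is far shorter than $1/p_{\min}$, the time for which the chain may stay in one state. The piecewise construction of [1] thus works with a delay that is polylogarithmic in the smallest transition probability. Example 3.6 shows that this order is the best possible in general.

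The dependence on the number of states remains open. The induction behind Theorem 3.4 loses a factor at each of $K$ levels, while Theorem 3.5 needs observations of dimension at least $K-1$. We do not know whether the constant $C_K$ under condition (D) can be taken polynomial in $K$, even for scalar Gaussian observations.

## References

[1] J. Lember and A. Koloydenko, "A constructive proof of the existence of Viterbi processes," *IEEE Trans. Inf. Theory*, vol. 56, 2010; arXiv:0804.2138.

[2] J. Lember and A. Koloydenko, "The adjusted Viterbi training for hidden Markov models," *Bernoulli*, vol. 14, pp. 180–206, 2008.

[3] A. Caliebe and U. Rösler, "Convergence of the maximum a posteriori path estimator in hidden Markov models," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[4] J. Lember and A. Koloydenko, "Infinite Viterbi alignments in the two state hidden Markov models," arXiv:0711.0928.

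[5] J. Lember and J. Sova, "Existence of infinite Viterbi path for pairwise Markov models," *Stochastic Process. Appl.*, vol. 130, 2020; arXiv:1708.03799.

[6] J. Mairesse, "Products of irreducible random matrices in the (max,+) algebra," *Adv. Appl. Probab.*, vol. 29, 1997.

[7] G. Merlet, "Memory loss property for products of random matrices in the (max,+) algebra," arXiv:math/0405452.

[8] R. Šrámek, B. Brejová and T. Vinař, "On-line Viterbi algorithm and its relationship to random walks," arXiv:0704.0062.

[9] F. Hemmati and D. J. Costello, "Truncation error probability in Viterbi decoding," *IEEE Trans. Commun.*, vol. 25, pp. 530–532, 1977.

[10] P. Chigansky and Y. Ritov, "On the Viterbi process with continuous state space," *Bernoulli*, vol. 17, pp. 609–627, 2011.

[11] N. Whiteley, M. W. Jones and A. P. F. Domanski, "The infinite Viterbi alignment and decay-convexity," arXiv:1810.04115.

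[12] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, vol. 35, 1975.

[13] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions," *Comm. Math. Phys.*, vol. 130, 1990.

[14] P. Dario, M. Harel and R. Peled, "Quantitative disorder effects in low-dimensional spin systems," arXiv:2101.01711.

[15] B. A. Rogozin, "An estimate of the concentration functions," *Teor. Veroyatnost. i Primenen.*, vol. 6, pp. 103–105, 1961.

[16] H. Kesten, "A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions," *Math. Scand.*, vol. 25, pp. 133–144, 1969.

[17] A. L. Miroshnikov and B. A. Rogozin, "Inequalities for the concentration function," *Theory Probab. Appl.*, vol. 25, 1980.

[18] T. Juškevičius, "The sharp form of the Kolmogorov–Rogozin inequality and a conjecture of Leader–Radcliffe," arXiv:2201.09861.

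[19] M. Akian, S. Gaubert and A. Guterman, "Tropical polyhedra are equivalent to mean payoff games," *Internat. J. Algebra Comput.*, vol. 22, 2012.
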